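\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\An}{\widehat{\mathcal A}_n}
\newcommand{\Ts}{\mathcal T^*}
\newcommand{\hu}{\widehat u}
\newcommand{\Imin}{I^*_{min}}
\newcommand{\Jmin}{J^*_{min}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Consistency of Quantile LASSO Change-points\\ by a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile LASSO locates the jumps of a piece-wise constant signal without moment conditions on the errors. Ciuperca and Maciak showed that, with probability tending to one, it does not underestimate the number of change-points, it places an estimate near each of them, and its ordered estimates are consistent when their number is correct. We obtain all three statements from one short argument. Shifting the fit on a block of observations changes only two terms of the penalty. Hence two binomial counts, taken on fixed blocks on either side of a true change-point, force the fit to jump there. The only outside result used is Hoeffding's inequality. The proof covers every minimizer and gives an exponential finite-sample bound.
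\end{abstract}

\noindent\textit{Keywords:} quantile LASSO; total variation; change-points; piece-wise constant model; consistency.

\section{Introduction}

Total variation penalties turn the search for several change-points into one convex problem. For the squared loss and sub-Gaussian errors, the resulting locations were studied by Harchaoui and L\'evy-Leduc \cite{HL}. Ciuperca and Maciak \cite{CM} treated the quantile loss, which allows heavy tails, and gave three consistency theorems. Their proofs use a convergence rate and a bound on the model size taken from \cite{FFB}, a Dvoretzky--Kiefer--Wolfowitz bound over all long intervals, and a case analysis, modelled on \cite{HL}, of how true and estimated change-points can interlace. Underestimation is excluded by a separate expansion of the objective function.

Other routes start from the accuracy of the fitted values. Lin et al.\ \cite{LSRT} deduce change-point screening from a global error rate, which has to be proved first. For the quantile loss, the shortest route we know of is to apply the element-wise bound of Zhang and Chatterjee \cite[Theorem 12]{ZC} at one index on each side of a change-point. That bound rests on an auxiliary problem with boundary terms, a data-dependent interval with four boundary configurations, and a finite-sample law of the iterated logarithm. One can also start from the min-max formula of Ghoshal and Chatterjee \cite{GC}, which expresses the extreme fitted values through order statistics over nested intervals. Both approaches control the fit at a \emph{prescribed} index, and so both must handle a maximum over intervals containing that index.

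The point of this paper is that such control is unnecessary. To force a jump, it is enough that the fit be below the middle of the true jump \emph{somewhere} on one side and above it \emph{somewhere} on the other. This can be checked on two non-random blocks at one non-random level. No estimation rate, maximal inequality, dual variable or bound on the number of estimated jumps is then needed, and the three theorems hold on one and the same event.

Both ingredients have precedents. Shifting a minimizer on an interval is the device behind the optimality conditions of D\"umbgen and Kovac \cite[Section 2.2]{DK}, and our only lemma is a weak form of their inequalities (3). The same crude bound is noted in \cite{GC} before being refined. Comparing a constant fit with the middle level on two adjacent blocks is the idea behind the underestimation bound for multiscale segmentation in \cite{FMS}; see \cite{JBM} for quantiles. Our contribution is the observation that these two steps alone give all three theorems of \cite{CM}.

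Section \ref{model} defines the model and the estimator. Section \ref{results} states the theorem and two complements, and Section \ref{conclusion} comments on their scope. The whole proof of the theorem is in Sections \ref{aux} and \ref{main} of the appendix. Section \ref{compl} proves the complements, on which the theorem does not depend.

\section{Model and Notations}\label{model}

We keep the notation of \cite{CM}. Let $K^*\ge1$, let $1=t^*_0<t^*_1<\dots<t^*_{K^*}<t^*_{K^*+1}=n+1$ be integers, and suppose that
\begin{equation}\label{eq:model}
Y_i=\mu^*_k+\varepsilon_i,\qquad t^*_{k-1}\le i<t^*_k,\qquad k=1,\dots,K^*+1,
\end{equation}
where consecutive levels $\mu^*_k$ differ. The indices $t^*_{k-1}\le i<t^*_k$ form the $k$-th \emph{segment}, and $\Ts\equiv\{t^*_1,\dots,t^*_{K^*}\}$. A \emph{block} is a non-empty set of consecutive indices in $\{1,\dots,n\}$.

Fix $\tau\in(0,1)$ and let $\rho_\tau(v)=v(\tau-\ind_{\{v<0\}})$. For $\lambda_n>0$, a quantile LASSO estimator is a minimizer $\hu\in\R^n$ of
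\begin{equation}\label{eq:obj}
S(u)\equiv\sum_{i=1}^n\rho_\tau(Y_i-u_i)+n\lambda_n\sum_{i=2}^n|u_i-u_{i-1}|.
\end{equation}
Minimizers exist because $S$ is continuous and coercive. They need not be unique, and any measurable choice is allowed. The estimated change-points are the elements $\widehat t_1<\dots<\widehat t_{|\An|}$ of
\[
\An\equiv\big\{i\in\{2,\dots,n\}:\ \hu_i\ne\hu_{i-1}\big\}.
\]
Their accuracy is measured by
\[
\mathcal E(\An\|\Ts)\equiv\max_{1\le k\le K^*}\ \min_{t\in\An}|t-t^*_k|,
\]
which is infinite when $\An$ is empty.

\section{Theoretical Results}\label{results}

Put $\Imin\equiv\min_{0\le k\le K^*}(t^*_{k+1}-t^*_k)$ and $\Jmin\equiv\min_{1\le k\le K^*}|\mu^*_{k+1}-\mu^*_k|$. The assumptions are those of \cite{CM}.
\begin{itemize}
\item[\textbf{(A1)}] The levels $\mu^*_k$ do not vary with $n$.
\item[\textbf{(A2)}] The errors are i.i.d. Their distribution function $F$ satisfies $F(0)=\tau$ and has an everywhere positive, continuously differentiable density.
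\item[\textbf{(A3)}] $\Imin\ge n\delta_n$, where $\delta_n$ decreases to zero.
\item[\textbf{(A4)}] $\lambda_n/\delta_n\to0$.
\item[\textbf{(A5)}] $K^*$ does not vary with $n$.
\item[\textbf{(A6)}] $\lambda_n=C(n^{-1}\log n)^{1/2}$ for a constant $C>0$.
\end{itemize}

\begin{rem}\label{rem:first}
The minimum defining $\Imin$ in \cite{CM} starts at $k=1$. The first segment is controlled there by the convention that $t^*_k/n$ has a limit in $(0,1)$, which is introduced in Remark 2.1 of that paper and used in its Section 3. Under this convention our (A3) holds for all large $n$, and we do not otherwise need the limits. Some condition on the first segment is necessary: if $K^*=1$ and $t^*_1=2$, then $\PP[\An=\emptyset]\to1$ (see Section \ref{compl}).
\end{rem}

The error distribution enters our bounds only through the number
\[
\gamma\equiv\min\big\{F(\Jmin/2)-\tau,\ \tau-F(-\Jmin/2)\big\}>0.
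\]
Parts (i), (ii) and (iii) below are Theorems 3.1, 3.2 and 3.3 of \cite{CM}, respectively. In (ii), their hypothesis $|\An|\ge K^*$ is not needed.

\begin{theo}\label{th:main}
Under Assumptions (A1)--(A6), as $n\to\infty$,
\begin{itemize}
\item[(i)] $\PP\big[\,|\An|=K^*\text{ and }\max_{1\le k\le K^*}|\widehat t_k-t^*_k|\ge n\delta_n\big]\to0$;
\item[(ii)] $\PP\big[\mathcal E(\An\|\Ts)>n\delta_n\big]\to0$;
\item[(iii)] $\PP\big[\,|\An|<K^*\big]\to0$.
\end{itemize}
More precisely, let $m_n\equiv\lfloor n\delta_n/2\rfloor$. Whenever $\gamma m_n\ge4n\lambda_n$, each of these probabilities is at most
\[
p_n\equiv2K^*\exp(-\gamma^2m_n/2).
\]
\end{theo}

We add two complements. The first shows that a few more lines reduce the distance $n\delta_n$, which is of larger order than $(n\log n)^{1/2}$, to $O_\PP(1)$. This rate can also be deduced from \cite[Theorem 12]{ZC}, and the extra step in its proof is a one-sided version of the maximal interval used in \cite[Lemma 7]{ZC}.

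\begin{prop}\label{pr:sharp}
Assume (A2) and $\gamma\Imin\ge4n\lambda_n$. For every integer $1\le m\le\Imin$,
\[
\PP\big[\mathcal E(\An\|\Ts)\ge m\big]\le\frac{2K^*e^{-\gamma^2m/2}}{1-e^{-\gamma^2/2}}.
\]
In particular, $\mathcal E(\An\|\Ts)=O_\PP(1)$ under (A1)--(A6).
\end{prop}

The second complement concerns the hypothesis $|\An|=K^*$. This is a random event, and in (i) we work on it, as the proof of Theorem 3.1 in \cite{CM} does. One may instead wish to condition on it. That asks for more, since the event may be rare, but the conclusion remains true.

\begin{prop}\label{pr:cond}
Under Assumptions (A1)--(A6), the event $\{|\An|=K^*\}$ has positive probability for large $n$, and
\[
\PP\Big[\max_{1\le k\le K^*}|\widehat t_k-t^*_k|\ge n\delta_n\ \Big|\ |\An|=K^*\Big]\to0.
\]
\end{prop}

\section{Conclusion and Final Remarks}\label{conclusion}

The consistency results come from comparing two numbers. If the fit is constant on the $2m$ indices around a true jump, then shifting one half of it lowers the loss at a rate of order $\gamma m$, while the penalty grows at a rate of at most $2n\lambda_n$. Assumption (A4) makes the first number the larger one.

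The finite-sample bounds of Theorem \ref{th:main} and Proposition \ref{pr:sharp} use neither a density nor identical distributions. They hold for independent errors with continuous distribution functions $F_i$ such that $F_i(\Jmin/2)\ge\tau+\gamma$ and $F_i(-\Jmin/2)\le\tau-\gamma$ for some $\gamma>0$. They also allow $K^*$ and the levels to vary with $n$. Like the three theorems of \cite{CM}, they do not rule out further estimated jumps far from the true ones.

\appendix
\section{APPENDIX: Proofs}

\subsection{An auxiliary lemma and its proof}\label{aux}

For a block $B$ and a level $a\in\R$, define the count
\[
Z(B,a)\equiv\sum_{i\in B}\big(\ind_{\{Y_i<a\}}-\tau\big).
\]

\begin{lem}\label{lem}
Let $\hu$ minimize \eqref{eq:obj}, let $B$ be a block, and suppose that no $Y_i$ equals $a$.
\begin{itemize}
\item[(a)] If $\hu_i\ge a$ for all $i\in B$, then $Z(B,a)\le2n\lambda_n$.
\item[(b)] If $\hu_i\le a$ for all $i\in B$, then $Z(B,a)\ge-2n\lambda_n$.
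\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem}.}\\
Take $0<h<\min_i|Y_i-a|$. Shifting $\hu$ by $\pm h$ on $B$ affects only the differences at the two ends of $B$, so the penalty grows by at most $2n\lambda_nh$. The loss $x\mapsto\rho_\tau(Y_i-x)$ has slope $-\tau$ to the left of $Y_i$ and slope $1-\tau$ to the right.

In case (a), subtract $h$ on $B$. If $Y_i<a$, then $\hu_i-h>Y_i$ and the $i$-th loss falls by $(1-\tau)h$. Otherwise it rises by at most $\tau h$. Minimality gives $0\le-hZ(B,a)+2n\lambda_nh$.

In case (b), add $h$ on $B$. If $Y_i>a$, then $\hu_i+h<Y_i$ and the $i$-th loss falls by $\tau h$. Otherwise it rises by at most $(1-\tau)h$. Minimality gives $0\le hZ(B,a)+2n\lambda_nh$.
\done

\subsection{Proof of the theorem}\label{main}

We use Hoeffding's inequality \cite{Ho}: if $X$ is a sum of $m$ independent Bernoulli variables and $x>0$, then each of the events $\{X-\mathbb EX\ge x\}$ and $\{X-\mathbb EX\le-x\}$ has probability at most $\exp(-2x^2/m)$.

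\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}\\
For $k=1,\dots,K^*$, let $a_k\equiv(\mu^*_k+\mu^*_{k+1})/2$. Almost surely no $Y_i$ equals any $a_k$. For $1\le m\le\Imin$, the blocks $\{t^*_k-m,\dots,t^*_k-1\}$ and $\{t^*_k,\dots,t^*_k+m-1\}$ lie in segments $k$ and $k+1$. Call $L_k(m)$ the one with the lower true level and $U_k(m)$ the other. Then $\PP[Y_i<a_k]$ is at least $\tau+\gamma$ on $L_k(m)$ and at most $\tau-\gamma$ on $U_k(m)$. By Hoeffding's inequality with $x=\gamma m/2$, the event
\[
G_m\equiv\Big\{Z(L_k(m),a_k)>\frac{\gamma m}2\ \text{ and }\ Z(U_k(m),a_k)<-\frac{\gamma m}2\ \text{ for all }k\Big\}
\]
satisfies
\begin{equation}\label{eq:G}
\PP[G_m]\ge1-2K^*e^{-\gamma^2m/2}.
\end{equation}

Take $m=m_n$, and suppose that $\gamma m\ge4n\lambda_n$ and that $G_m$ occurs. By Lemma \ref{lem}, for every $k$,
\begin{equation}\label{eq:cross}
\hu_i<a_k<\hu_j\qquad\text{for some }i\in L_k(m)\text{ and some }j\in U_k(m).
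\end{equation}
Thus $\hu$ jumps between these two indices, and the open interval $(t^*_k-m,\,t^*_k+m)$ contains a point of $\An$. Hence $\mathcal E(\An\|\Ts)<m<n\delta_n$. These $K^*$ intervals are disjoint because $2m\le\Imin$, so $|\An|\ge K^*$. If $|\An|=K^*$, each interval contains exactly one estimate, the $k$-th contains $\widehat t_k$, and so $\max_k|\widehat t_k-t^*_k|<m<n\delta_n$.

Therefore none of the events in (i)--(iii) occurs on $G_{m_n}$, and \eqref{eq:G} gives the bound $p_n$. Finally, $\gamma$ and $K^*$ are fixed, $n\lambda_n\to\infty$ by (A6), and then $m_n/(n\lambda_n)\to\infty$ by (A4). So $\gamma m_n\ge4n\lambda_n$ for large $n$, and $p_n\to0$.
\done

\subsection{Proofs of the complements}\label{compl}

\noindent\textbf{Proof of Proposition \ref{pr:sharp}.}\\
By \eqref{eq:G} and a geometric sum, it suffices to prove \eqref{eq:cross} when $G_\ell$ occurs for all $m\le\ell\le\Imin$. Suppose that $\hu\ge a_k$ throughout $L_k(m)$, and let $\ell\in[m,\Imin]$ be the largest integer such that $\hu\ge a_k$ throughout $L_k(\ell)$. Lemma \ref{lem} and $G_{\Imin}$ give $\ell<\Imin$. Hence $\hu<a_k$ at the one index of $L_k(\ell+1)\setminus L_k(\ell)$.

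Subtract a small $h>0$ on $L_k(\ell)$. The absolute difference at that end of the block falls by $h$, and the one at the other end rises by at most $h$, so the penalty does not grow. The computation in Lemma \ref{lem}(a) now gives $Z(L_k(\ell),a_k)\le0$, contrary to $G_\ell$. Thus $\hu_i<a_k$ for some $i\in L_k(m)$. Reversing the inequalities and adding $h$ gives $\hu_j>a_k$ for some $j\in U_k(m)$.
\done

The last two proofs use Kolmogorov's inequality: the partial sums $w_1,\dots,w_N$ of independent centred variables satisfy $\PP[\max_j|w_j|\ge x]\le\mathrm{Var}(w_N)/x^2$ for $x>0$.

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:cond}.}\\
Write $\Lambda=n\lambda_n$, $r=\lfloor\Lambda\rfloor$ and $\kappa=\min(\tau,1-\tau)$. Then $\sqrt n=o(r)$ and $r=o(m_n)$. Let $H$ be the event that $\varepsilon_i<-1$ on every $L_k(r)$ and $\varepsilon_i>1$ on every $U_k(r)$. For large $n$ these blocks are disjoint, so $\PP[H]=\{F(-1)(1-F(1))\}^{K^*r}$ and $p_n=o(\PP[H])$. It suffices to show that
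\begin{equation}\label{eq:H}
\PP[\An\subseteq\Ts\mid H]\to1.
\end{equation}
Indeed, Theorem \ref{th:main}(iii) then gives $\PP[|\An|=K^*]\ge\PP[H]/2-p_n\ge\PP[H]/3$ for large $n$. By Theorem \ref{th:main}(i), the probability in the proposition is then at most $3p_n/\PP[H]\to0$.

We prove \eqref{eq:H} by the standard construction of a dual certificate (see \cite{Wa}, and \cite{RW} for the dual variables of the fused LASSO). All probabilities below are conditional on $H$. The errors outside the blocks $L_k(r)$, $U_k(r)$ remain i.i.d.\ with distribution $F$.

\smallskip
\noindent\textbf{Step 1.} Let $s_k=\mathrm{sign}(\mu^*_{k+1}-\mu^*_k)$ for $1\le k\le K^*$, and $s_0=s_{K^*+1}=0$. For segment $k$, of length $N_k$, put $q_k=\tau N_k+\Lambda(s_k-s_{k-1})$ and let $c_k$ be its $\lceil q_k\rceil$-th smallest observation. We have $q_k/N_k\to\tau$, and $H$ affects only $o(N_k)$ observations. So $c_k\to\mu^*_k$ in probability, by the law of large numbers and the strict monotonicity of $F$. We may therefore restrict attention to the event that $|c_k-\mu^*_k|<\min(1,\Jmin/2)$ for all $k$.

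For $i$ in segment $k$, set $v_i=c_k$ and
\[
g_i=\begin{cases}1-\tau,&Y_i<c_k,\\ q_k-\lceil q_k\rceil+1-\tau,&Y_i=c_k,\\ -\tau,&Y_i>c_k.\end{cases}
\]
Then $g_i$ is a subgradient of $x\mapsto\rho_\tau(Y_i-x)$ at $v_i$. Almost surely there are no ties, so the $g_i$ sum to $\Lambda(s_k-s_{k-1})$ over segment $k$. Hence $z_j\equiv\sum_{i<j}g_i$ satisfies $z_{t^*_k}=\Lambda s_k$ for $0\le k\le K^*+1$.

\smallskip
\noindent\textbf{Step 2.} We show that, with probability tending to one, $|z_j|<\Lambda$ for all $j\notin\Ts$. Since $g_i=1-\tau$ on $L_k(r)$ and $g_i=-\tau$ on $U_k(r)$,
\[
|z_{t^*_k\pm j}|\le\Lambda-\kappa j,\qquad 1\le j\le r,\quad 1\le k\le K^*.
\]
Let $\{b,\dots,b'-1\}$ be the part of segment $k$ outside these blocks. Then $|z_b|,|z_{b'}|\le\Lambda-\kappa r$. Put $\xi_i=\ind_{\{\varepsilon_i<0\}}-\tau$ and $w_j=\sum_{b\le i<j}\xi_i$ for $b\le j\le b'$. On this segment the differences $g_i-\xi_i$ are all non-negative if $c_k\ge\mu^*_k$, and all non-positive otherwise. So $z_j-w_j$ is monotone on $[b,b']$, and there
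\[
|z_j|\le\Lambda-\kappa r+2\max_{b\le l\le b'}|w_l|.
\]
By Kolmogorov's inequality, $2\max_l|w_l|<\kappa r$ except with probability at most $n/(\kappa r)^2\to0$. A union bound over the $K^*+1$ segments proves the claim.

\smallskip
\noindent\textbf{Step 3.} The vector $v$ jumps only at the points $t^*_k$, with signs $s_k$, so $z_j(v_j-v_{j-1})=\Lambda|v_j-v_{j-1}|$ for $2\le j\le n$. The subgradient inequality and summation by parts, with $z_1=z_{n+1}=0$, give
\[
0\ge S(\hu)-S(v)\ge\sum_{j=2}^n\big\{\Lambda|\hu_j-\hu_{j-1}|-z_j(\hu_j-\hu_{j-1})\big\}.
\]
On the event of Step 2, every term is non-negative, and a term with $j\in\An\setminus\Ts$ would be positive. This proves \eqref{eq:H}.
\done

\noindent\textbf{Proof of the last claim in Remark \ref{rem:first}.}\\
Let $K^*=1$ and $t^*_1=2$, and assume (A2) and (A6). If $\hu$ is not constant, then its maximum exceeds $\mu^*_2$ or its minimum is below $\mu^*_2$. Let $B$ be a maximal block on which this extreme value is attained. Shifting $\hu$ on $B$ towards $\mu^*_2$ by a small $h$ lowers the penalty by at least $n\lambda_nh$. The computation in Lemma \ref{lem} then gives $|Z(B,\mu^*_2)|\ge n\lambda_n$. But the summands of $Z(\cdot,\mu^*_2)$ with $i\ge2$ are centred, so Kolmogorov's inequality gives $\max_B|Z(B,\mu^*_2)|=O_\PP(\sqrt n)=o_\PP(n\lambda_n)$. Hence $\hu$ is constant with probability tending to one.
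\done

\end{document}
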